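\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Com}{\mathbb{C}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mE}{\mathsf{E}}
\newcommand{\mG}{\mathsf{G}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mJ}{\mathsf{J}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\mT}{\mathsf{T}}
\newcommand{\mX}{\mathsf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
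\newcommand{\by}{\mathbf{y}}

\title{A short proof of the bounds for preconditioning Helmholtz and Maxwell
Galerkin matrices by a small perturbation of the coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mA_1$ and $\mA_2$ be Galerkin matrices of two Helmholtz, or two time-harmonic
Maxwell, problems that differ only in their coefficients. Spence \cite{Sp} bounded
$\mI-\mA_2^{-1}\mA_1$ and $\mI-\mA_1\mA_2^{-1}$ when the first problem satisfies a
discrete inf-sup condition and the difference of the coefficients is at most half the
lower bound in that condition. His bounds are in energy-weighted norms and, if only the
zeroth-order coefficient is perturbed, in the Euclidean norm. This paper obtains all of
them from one geometric series, summed in orthonormal coordinates. The proof uses no
adjoint problem, no auxiliary Galerkin problem, and no stability estimate for the
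perturbed problem. It also allows ``half'' to be replaced by any fraction less than one.
\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

A high-frequency wave problem is often preconditioned by a second wave problem with
slightly different coefficients. This happens in two settings.

\paragraph{Adding absorption.}
Here the second problem is a damped version of the first, as proposed in \cite{EVO}.
For a nontrapping Helmholtz problem, \cite{GGS} showed how much damping can be added
while the preconditioned matrix stays near the identity. Bounds of this type are an input
to the domain-decomposition theories of \cite{HL,LH}.

\paragraph{Reusing a nearby problem.}
In uncertainty quantification, one factorisation may serve for many samples of the
coefficients. This was analysed for the Helmholtz equation in \cite{GPS}; see also
\cite{HS}.

\paragraph{Purpose of this paper.}
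The main result of Spence \cite[Theorem 4.2]{Sp} covers both settings, for both the
Helmholtz and the Maxwell equations, under a discrete inf-sup condition on the original
problem alone. We give a simpler proof of the whole of that theorem. The proof is
self-contained and uses only the Cauchy--Schwarz inequality and elementary matrix algebra.

\subsection{Informal statement of the main result}

For $\ell=1,2$, let $\mA_\ell$ be the Galerkin matrix of
\[
-k^{-2}\nabla\cdot(\mu_\ell^{-1}\nabla\,\cdot\,)-\epsilon_\ell
\qquad\text{or}\qquad
k^{-2}\operatorname{curl}(\mu_\ell^{-1}\operatorname{curl}\,\cdot\,)-\epsilon_\ell ,
\]
with the same boundary terms and the same basis for both values of $\ell$. Let $\mD$ be
the Gram matrix of the basis in the energy norm, and let $\mM$ be the mass matrix.
Suppose that the discrete inf-sup constant of the first problem is at least $1/\gamma$
and that
\[
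\theta:=\gamma\big(\|\mu_1^{-1}-\mu_2^{-1}\|_{L^\infty}
+\|\epsilon_1-\epsilon_2\|_{L^\infty}\big)<1 .
\]
Theorem \ref{thm:main} says that $\mA_2$ is then invertible, and that
$\|\mI-\mA_2^{-1}\mA_1\|_{\mD}$ and $\|\mI-\mA_1\mA_2^{-1}\|_{\mD^{-1}}$ are at most
$\theta/(1-\theta)$. If $\mu_1=\mu_2$, the same holds with $\mM$ in place of $\mD$, and
therefore also in the Euclidean norm, up to the square root of the condition number of
$\mM$. The theorem of \cite{Sp} assumes $\theta\le1/2$ and has $2\theta$ in place of
$\theta/(1-\theta)$.

\subsection{Discussion}

\subsubsection{How the proof differs from that in \cite{Sp}}

The only earlier proof of the full theorem that we know is the one in \cite[\S5]{Sp}.
It has four parts.
\begin{enumerate}
\item A discrete inf-sup condition is derived for the perturbed problem
\cite[Theorem 3.1, Lemmas 5.2 and 5.4]{Sp}.
\item The difference $\mA_2-\mA_1$ is split into stiffness and mass parts, and an
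auxiliary Galerkin problem is set up and estimated for each.
\item A finer estimate for the second auxiliary problem, with data in the weaker norm,
gives the Euclidean bound.
\item The right-preconditioned bounds are reduced to the left-preconditioned ones by
passing to the adjoint forms and using the duality of the $\mD$ and $\mD^{-1}$ norms.
\end{enumerate}
Parts 2--4 make up \cite[Lemma 5.1]{Sp}. We replace all four parts by two observations.

First, in orthonormal coordinates the hypotheses are just two bounds on matrices,
$\|\mT^{-1}\|_2\le\gamma$ and $\|\mE\|_2\le\theta/\gamma$, where $\mT$ represents
$\mA_1$ and $\mE$ represents $\mA_1-\mA_2$. The left- and right-preconditioned matrices
become $\sum_{n\ge0}(\mT^{-1}\mE)^n$ and $\sum_{n\ge0}(\mE\mT^{-1})^n$. This gives
invertibility of $\mA_2$ and both bounds at once, in place of Parts 1, 2, and 4.

Second, an inf-sup condition remains true when the norms in its denominator are made
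smaller. When $\mu_1=\mu_2$, the coordinates may therefore be taken orthonormal in $L^2$
instead of in the energy norm, and the same computation replaces Part 3.

The choice of $L^2$ matters. Converting the $\mD$-norm bound to the Euclidean norm would
bring in the condition number of $\mD$, which grows under mesh refinement. Estimating the
series term by term in the Euclidean norm of the original basis would put the condition
number of $\mM$ into the smallness hypothesis.

\subsubsection{Earlier work on which the proof draws}

The ingredients are classical; what we contribute is their arrangement into one
computation. The geometric (Neumann) series is the standard perturbation lemma
\cite[Lemma 2.3.3]{GVL}. Reading an inf-sup constant as a singular value of a rescaled
matrix is also standard \cite[\S3.4.3]{BBF}. The monotonicity of inf-sup conditions in
the norm is not new either; it is used for boundary elements in \cite[\S3.4.1]{dBEM}.

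The closest earlier argument is \cite[Remark 5.3]{Sp}. It bounds the left- and
right-preconditioned \emph{operators} in the energy space and its dual, by combining
\cite[Lemma 5.2]{Sp} with a bound on the difference of the two operators. It does not
treat the Euclidean norm. The first terms of our two series correspond to the matrices
$\mI-\mA_1^{-1}\mA_2$ and $\mI-\mA_2\mA_1^{-1}$ estimated in \cite[Lemma 5.3]{GPS}.
The factor $1-\theta$ appears in the perturbation result for discrete inf-sup constants
in \cite[Proposition 1]{EJ}. That paper also bounds Euclidean condition numbers, but
through the conditioning of the basis in the energy norm \cite[Theorem 2]{EJ}.

\paragraph{Outline.}
The setting is fixed in \S\ref{sec:class}, the results are stated in \S\ref{sec:main},
and the proof is in \S\ref{sec:proof}.

\section{The class of problems considered}\label{sec:class}

Inner products and sesquilinear forms are linear in their first argument.

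\begin{assumption}[Abstract setting]\label{ass}
$\cH\subset\cH_0$ and $\cK$ are complex Hilbert spaces, and
$\|v\|_{\cH_0}\le\|v\|_{\cH}$ for $v\in\cH$. The linear map $\cD:\cH\to\cK$ has norm at
most one. For $\ell=1,2$,
\[
a_\ell(u,v):=(\mu_\ell^{-1}\cD u,\cD v)_{\cK}+b(u,v)-(\epsilon_\ell u,v)_{\cH_0},
\]
where $\mu_\ell^{-1}$ and $\epsilon_\ell$ are bounded linear operators on $\cK$ and
$\cH_0$, respectively, and $b$ is a continuous sesquilinear form on $\cH$ that does not
depend on $\ell$.
\end{assumption}

The setting of \cite[Assumption 2.1]{Sp} is the case $\cK=\cH_0$, together with a
G\aa rding-type inequality that we do not need. For the Helmholtz equation one takes
$\cH_0=L^2(\Omega)$, $\cK=L^2(\Omega)^d$, and $\cD=k^{-1}\nabla$. For the Maxwell
equations one takes $\cH_0=\cK=L^2(\Omega)^3$ and $\cD=k^{-1}\operatorname{curl}$. The
form $b$ holds any impedance or Dirichlet-to-Neumann term; see
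\cite[Lemmas 2.2 and 2.4]{Sp} for a list of such problems.

We measure the perturbation by
\[
\delta:=\|\mu_1^{-1}-\mu_2^{-1}\|_{\cK\to\cK}
+\|\epsilon_1-\epsilon_2\|_{\cH_0\to\cH_0}.
\]
In the examples the coefficients act by multiplication, so $\delta$ is at most the sum
of the corresponding $L^\infty$ norms.

\section{Statement of the main results}\label{sec:main}

\subsection{Notation for the Galerkin matrices}

Let $\phi_1,\dots,\phi_N$ be a basis of a subspace $\cH_N\subset\cH$, and set
\[
(\mA_\ell)_{ij}:=a_\ell(\phi_j,\phi_i),\qquad
\mD_{ij}:=(\phi_j,\phi_i)_{\cH},\qquad
\mM_{ij}:=(\phi_j,\phi_i)_{\cH_0}.
\]
We write $(\cdot,\cdot)_2$ and $\|\cdot\|_2$ for the Euclidean inner product and norm.
For a Hermitian positive-definite matrix $\mG$, let
$\|\bV\|_{\mG}:=(\mG\bV,\bV)_2^{1/2}=\|\mG^{1/2}\bV\|_2$. Matrices carry the induced
norms. If $v=\sum_jV_j\phi_j$ has coefficient vector $\bV$, then
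$\|v\|_{\cH}=\|\bV\|_{\mD}$ and $\|v\|_{\cH_0}=\|\bV\|_{\mM}$. Finally, $m_\pm>0$ are
any constants with
\begin{equation}\label{eq:mpm}
m_-\|\bV\|_2\le\|\bV\|_{\mM}\le m_+\|\bV\|_2\qquad\text{for all }\bV\in\Com^N.
\end{equation}

\subsection{The main result: bounds on the preconditioned matrices}

\begin{theorem}[Left and right preconditioning]\label{thm:main}
Let Assumption \ref{ass} hold. Suppose that $\gamma>0$ satisfies
\begin{equation}\label{eq:infsup}
\inf_{u\in\cH_N\setminus\{0\}}\ \sup_{v\in\cH_N\setminus\{0\}}
\frac{|a_1(u,v)|}{\|u\|_{\cH}\|v\|_{\cH}}\ge\frac1\gamma
\end{equation}
and that $\theta:=\gamma\delta<1$. Then $\mA_2$ is invertible and
\begin{equation}\label{eq:D}
\max\Big\{\|\mI-\mA_2^{-1}\mA_1\|_{\mD},\ \|\mI-\mA_1\mA_2^{-1}\|_{\mD^{-1}}\Big\}
\le\frac{\theta}{1-\theta}.
\end{equation}
If in addition $\mu_1=\mu_2$, then
\begin{align}
\max\Big\{\|\mI-\mA_2^{-1}\mA_1\|_{\mM},\ \|\mI-\mA_1\mA_2^{-1}\|_{\mM^{-1}}\Big\}
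&\le\frac{\theta}{1-\theta},\label{eq:M}\\
\max\Big\{\|\mI-\mA_2^{-1}\mA_1\|_{2},\ \|\mI-\mA_1\mA_2^{-1}\|_{2}\Big\}
&\le\frac{m_+}{m_-}\,\frac{\theta}{1-\theta}.\label{eq:2}
\end{align}
\end{theorem}

\begin{remark}[Theorem \ref{thm:main} contains the main theorem of \cite{Sp}]
Let $\cA_1:\cH\to\cH^*$ be the operator of $a_1$. The hypotheses of
\cite[Theorem 4.2]{Sp} include, for each space in a sequence $(\cH_N)$, the condition
\eqref{eq:infsup} with
\[
\gamma=C_1\|\cA_1^{-1}\|_{\cH^*\to\cH}
\qquad\text{and}\qquad\gamma\delta\le\tfrac12 .
\]
Its conclusions are that $\mA_2$ is invertible, that the left-hand side of \eqref{eq:D}
is at most $2\gamma\delta$, and, when $\mu_1=\mu_2$, that the left-hand side of
\eqref{eq:2} is at most
$2(m_+/m_-)\gamma\|\epsilon_1-\epsilon_2\|_{\cH_0\to\cH_0}$. All three follow from
Theorem \ref{thm:main}, because $\theta/(1-\theta)\le2\theta$ for $\theta\le1/2$.
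As in that theorem, \eqref{eq:infsup} is a hypothesis. Conditions under which
finite-element spaces satisfy it are given in \cite[\S4.3]{Sp}.
\end{remark}

Adding absorption is the special case $\delta=\alpha\|\epsilon_1\|_{\cH_0\to\cH_0}$
below.

\begin{corollary}[Absorption]
Let Assumption \ref{ass} and \eqref{eq:infsup} hold, with $\mu_2=\mu_1$ and
$\epsilon_2=(1+\ri\alpha)\epsilon_1$ for some $\alpha>0$. If
$\theta=\alpha\gamma\|\epsilon_1\|_{\cH_0\to\cH_0}<1$, then $\mA_2$ is invertible and
\eqref{eq:D}--\eqref{eq:2} hold.
\end{corollary}

The factor $\|\epsilon_1\|_{\cH_0\to\cH_0}$ is absent from \cite[Corollary 4.3]{Sp}. We
recover that statement when this factor is at most one. In general the factor is needed:
for $\cH=\cH_0=\Com$, $\cD=0$, $b=0$, and a number $\epsilon_1>0$, one can take
$\gamma=1/\epsilon_1$, while $|1-\mA_2^{-1}\mA_1|=\alpha/\sqrt{1+\alpha^2}$ does not
depend on $\epsilon_1$.

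\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(\|\cdot\|,\mG)$ be the pair $(\|\cdot\|_{\cH},\mD)$; if $\mu_1=\mu_2$, allow also
the pair $(\|\cdot\|_{\cH_0},\mM)$. In either case $\|\cdot\|\le\|\cdot\|_{\cH}$, so
\eqref{eq:infsup} holds with $\|\cdot\|$ in the denominator. In either case, too, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|a_1(u,v)-a_2(u,v)|
=\big|\big((\mu_1^{-1}-\mu_2^{-1})\cD u,\cD v\big)_{\cK}
-\big((\epsilon_1-\epsilon_2)u,v\big)_{\cH_0}\big|
\le\delta\|u\|\|v\|
\end{equation}
for $u,v\in\cH_N$, since for the second pair the term containing $\cD$ vanishes.

Put
\[
\mR:=\mG^{1/2},\qquad \mT:=\mR^{-1}\mA_1\mR^{-1},\qquad
\mE:=\mR^{-1}(\mA_1-\mA_2)\mR^{-1}.
\]
If $u$ and $v$ have coefficient vectors $\mR^{-1}\bx$ and $\mR^{-1}\by$, then
\[
\|u\|=\|\bx\|_2,\quad \|v\|=\|\by\|_2,\quad
a_1(u,v)=(\mT\bx,\by)_2,\quad (a_1-a_2)(u,v)=(\mE\bx,\by)_2 .
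\]
Thus \eqref{eq:CS} says that $\|\mE\|_2\le\delta$, and the inf-sup condition says that
$\|\mT\bx\|_2\ge\|\bx\|_2/\gamma$ for all $\bx$. The square matrix $\mT$ is therefore
invertible, and both $\mT^{-1}\mE$ and $\mE\mT^{-1}$ have Euclidean norm at most
$\theta<1$. Since
\[
\mA_1=\mR\mT\mR\qquad\text{and}\qquad
\mA_2=\mR\mT(\mI-\mT^{-1}\mE)\mR=\mR(\mI-\mE\mT^{-1})\mT\mR,
\]
the geometric series shows that $\mA_2$ is invertible, with
\begin{equation}\label{eq:series}
\mA_2^{-1}\mA_1-\mI=\mR^{-1}\Big(\sum_{n\ge1}(\mT^{-1}\mE)^n\Big)\mR,
\qquad
\mA_1\mA_2^{-1}-\mI=\mR\Big(\sum_{n\ge1}(\mE\mT^{-1})^n\Big)\mR^{-1}.
\end{equation}
Each sum has Euclidean norm at most $\theta+\theta^2+\dots=\theta/(1-\theta)$.

By the definition of the weighted norms,
$\|\mR^{-1}\mX\mR\|_{\mG}=\|\mX\|_2=\|\mR\mX\mR^{-1}\|_{\mG^{-1}}$ for every matrix
$\mX$. So \eqref{eq:series} gives \eqref{eq:D} when $\mG=\mD$, and \eqref{eq:M} when
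$\mG=\mM$. In the latter case $\|\mR\|_2\|\mR^{-1}\|_2\le m_+/m_-$ by \eqref{eq:mpm},
so \eqref{eq:series} also gives \eqref{eq:2}.
\end{proof}

We end by checking that the brevity of the argument costs nothing in the constants.

\begin{example}[Sharpness under Assumption \ref{ass}]
Take $\cH_N=\cH=\cH_0=\cK=\Com^2$, $\cD=0$, $b=(\cdot,\cdot)_2$, and
$\mu_1=\mu_2=\mI$. Let $\epsilon_1=0$ and $\epsilon_2=\theta\mJ$, where $\mJ$ exchanges
the two coordinates. Use the basis $m_-\mathbf e_1$, $m_+\mathbf e_2$, with
$0<m_-\le m_+$. Then one can take $\gamma=1$, and
\[
\delta=\theta,\qquad \mR=\operatorname{diag}(m_-,m_+),\qquad
\mT=\mI,\qquad \mE=\theta\mJ .
\]
For $0<\theta<1$, both sums in \eqref{eq:series} equal
$(\theta\mJ+\theta^2\mI)/(1-\theta^2)$, whose norm is $\theta/(1-\theta)$. Hence
\eqref{eq:D} and \eqref{eq:M} are equalities. The $(1,2)$ entry of
$\mA_2^{-1}\mA_1-\mI$ is $(m_+/m_-)\,\theta/(1-\theta^2)$, so \eqref{eq:2} is attained
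to within the factor $1+\theta<2$. For $\theta=1$ the matrix $\mA_2$ is singular. This
example concerns the abstract setting only, not any particular finite-element
discretisation.
\end{example}

\end{document}
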